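\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\allowdisplaybreaks

\begin{document}
\title{The Cost of Secrecy in Remote State Estimation over I.I.D. Packet Dropping Links with Acknowledgements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sensor reports the state of a linear Gaussian process over a packet dropping link, and an eavesdropper overhears each packet with probability less than one. Losses are i.i.d., acknowledgements are public, no key is shared in advance, and the link is good enough for bounded estimation error. We study what secrecy costs when any causal code may be used. First, consider the lossless transport of independent uniform words. Every code with bounded, data-independent packet lengths is matched by a transmission schedule whose bits are masked with parities of random bits delivered earlier. The schedule is no worse in guaranteed delivery times up to any fixed deadline, in mean packet length, and in leakage rate. Second, when each local estimate is one such word and quantization error is neglected, we find the exact tradeoff between error covariance, packet length and leakage. It is traced by mixtures of schedules with two thresholds, one for starting to transmit and one for replacing an undelivered estimate. Third, consider all codes with $R$-bit packets, lossy and model-based ones included, that leak information about the measurements at rate zero. Their least mean squared error exceeds that of unquantized transmission by $2^{-2R/n_*+o(R)}$, where $n_*$ is an explicit function of the loss probabilities and of the controllability indices of the local Kalman filter.
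\end{abstract}

\section{Introduction}
A wireless sensor is heard by whoever is nearby, and its reports can disclose the whole history of the process it monitors. Information theoretic security offers a defence that assumes nothing about the listener's computing power. Wyner \cite{Wyner} obtained secrecy from a better legitimate channel, and Maurer \cite{Maurer} showed that public feedback can remove the need for that advantage. For erasure channels with public acknowledgements, Czap, Prabhakaran, Fragouli and Diggavi \cite{Czap} found the largest rate at which a message can be sent in secret. These results allow arbitrarily long delays, which a state estimator cannot afford.

Leong, Quevedo, Dolz and Dey \cite{LQDD} posed the corresponding real-time problem. Their sensor either sends its local estimate or stays silent, and a schedule is chosen to balance the error covariance against the eavesdropper's covariance or information. They gave threshold descriptions of the optimal schedules. They also showed that, for unstable systems, bounded error forces a positive rate of leakage; see \cite{LQDD2} for further bounds. Other work keeps the eavesdropper's \emph{error} large, by withholding packets \cite{TGP1} or by coding \cite{TGP2,TGP3,Wiese,Kennedy}. Related age of information problems are studied in \cite{Chen,Arafa}, and \cite{Arafa} finds that resending an old sample can help under a different notion of privacy. Quantized tracking over such links without secrecy is treated in \cite{Minero,Khina}.

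These works leave a basic question open. If the sensor may use \emph{any} causal code, what estimation performance is compatible with a given leakage, and what does the best code look like? This paper answers it for i.i.d.\ links with public acknowledgements, exactly when estimates are carried losslessly, and to first order in the exponent when they are not. In both cases the best code is a schedule, once its payload is masked and its spare bits are filled with noise.

\emph{Summary of contributions}:
\begin{itemize}
\item For lossless transport of independent uniform words, any code with bounded, data-independent packet lengths can be replaced by a masked schedule. For every pattern of losses, the schedule meets each delivery guarantee of the code up to a fixed deadline. Its mean packet lengths and its leakage rate are no larger (Theorem~\ref{thm:reduction}).
\item When each local estimate is one such word and quantization error is neglected, we determine the least average error covariance over all causal codes, for every mean packet length and leakage rate (Theorem~\ref{thm:region}). Mixtures of two-threshold schedules are optimal, whether or not the eavesdropper's receptions are known. At leakage rate zero, the \emph{total} information revealed over the infinite horizon can be made arbitrarily small.
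\item For the true mean squared error, and all causal codes with $R$-bit packets that leak information about the measurements at rate zero, we find the exact exponent with which unquantized performance is approached as $R\to\infty$ (Theorem~\ref{thm:exponent}). The exponent depends on the controllability indices of the local filter. For some systems secrecy leaves it unchanged.
\end{itemize}

The closest earlier work is \cite{Czap}. Two ideas come from there: key need only cover what is overheard, and a converse can balance key generated against key consumed. Lemmas~\ref{lem:balance} and~\ref{lem:mask} are real-time forms of them. Timing enters our converses through one further observation. The estimator and the eavesdropper together know whatever the estimator \emph{would have} learned from a lost packet that the eavesdropper overheard. Each attempt at timely delivery therefore has a price, even when it fails.

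Section~\ref{sec:model} sets up the model, and Section~\ref{sec:reduction} reduces coding to scheduling. Section~\ref{sec:threshold} solves the scheduling problem, while Section~\ref{sec:mse} treats arbitrary encodings of the measurements. Section~\ref{sec:num} evaluates an example and Section~\ref{sec:conclusion} concludes.

\section{System Model}\label{sec:model}
\subsection{Process and Links}
The process and measurements are those of \cite{LQDD}:
\[
x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k .
\]
The noises are independent, white and Gaussian, with covariances $Q>0$ and $R_v>0$, and $(A,C)$ is detectable. Let $\bar P$ be the steady state filtering error covariance and put $f(X)\triangleq AXA^T+Q$. We take $x_0\sim N(0,\bar P)$ and start measuring at $k=1$. The local estimate $\xi_k\triangleq\E[x_k|y_1,\dots,y_k]$ then obeys
\begin{equation}\label{eq:xi}
\xi_k=A\xi_{k-1}+\Gamma\varepsilon_k,\qquad \xi_0=0,
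\end{equation}
where the $\varepsilon_k$ are independent standard Gaussian vectors, $\Gamma$ has full column rank, and $\Gamma\Gamma^T=f(\bar P)-\bar P$. We exclude the trivial case $f(\bar P)=\bar P$.

The packet of slot $k$ reaches the remote estimator if $\gamma_k=1$, and the eavesdropper if $\gamma_{e,k}=1$. These indicators are independent of each other, over time, and of the process. Their means are $\lambda,\lambda_e\in(0,1)$. Write
\[
\delta\triangleq1-\lambda,\quad \delta_e\triangleq1-\lambda_e,\quad \tilde\gamma_k\triangleq\max(\gamma_k,\gamma_{e,k}),\quad \mu\triangleq1-\delta\delta_e,\quad q\triangleq\lambda_e/\mu .
\]
With $\rho(A)$ the spectral radius, we assume throughout the usual condition for bounded error,
\begin{equation}\label{eq:stab}
\delta\rho(A)^2<1 .
\end{equation}
The sequences
\[
g(i)\triangleq\tr f^i(\bar P),\qquad G(i)\triangleq\lambda\sum_{l\ge0}\delta^l g(i+l)
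\]
are then finite and nondecreasing. Sending $\xi_k$ unquantized in every slot gives the average error $J_{\min}\triangleq G(0)$. Logarithms are to base 2, and $c$ denotes a positive constant that may change from line to line.

\subsection{Codes}
The data to be protected form a sequence $U=(u_1,u_2,\dots)$, where $u_k$ becomes available to the sensor at time $k$. In Sections~\ref{sec:reduction} and~\ref{sec:threshold}, $u_k$ is a word of $B\geq1$ bits. In Section~\ref{sec:mse}, $u_k=y_k$.

All three parties share public randomness $\omega$. The data, $\omega$ and the indicators are independent. After slot $k$ the estimator publicly announces $\gamma_k$. It may add any discrete public message, drawn from a distribution that depends on what it has seen. Following \cite{LQDD}, we consider two cases. In the \emph{known} case $\gamma_{e,k}$ also becomes public after slot $k$. In the \emph{unknown} case only the eavesdropper learns it.

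Let $Y_k$ be everything the estimator has seen by the end of slot $k$, and $Z_k$ everything the eavesdropper has seen. Both contain all public information.

A \emph{code} forms the packet $s_k$ from $u_1,\dots,u_k$, the public information so far, and private randomness of the sensor. The packet is a binary string of length $\ell_k$. Given $Y_{k-1}$, the possible packets must form a prefix-free set; this holds, for example, if $Y_{k-1}$ determines $\ell_k$. The mean packet length and the leakage rate are
\[
\limsup_{K\to\infty}\frac1K\sum_{k=1}^K\E\ell_k
\qquad\text{and}\qquad
\limsup_{K\to\infty}\frac1K I(U;Z_K).
\]
We call $\sup_K I(U;Z_K)$ the \emph{total leakage}. When $u_k=y_k$, the chain rule and data processing give $\sum_{k\le K}I(x_k;Z_k|Z_{k-1})\le I(U;Z_K)$. Our upper bounds on leakage therefore also bound the measure used in \cite{LQDD}. Our lower bounds concern $I(U;Z_K)$.

\subsection{Masked Schedules}
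\begin{definition}\label{def:schedule}
A \emph{masked schedule} fills each packet with \emph{payload} bits and \emph{filler} bits, by the following rules.
\begin{enumerate}
\item Which payload bits are sent, and how many filler bits, depends only on $\omega$ and on earlier public indicators. Packet lengths are bounded.
\item A payload bit is not sent again once it is delivered, nor later than a fixed number of slots after its first transmission.
\item Filler bits are private, independent and uniform, and are never repeated.
\item When a payload bit is first sent, it is added modulo 2 to the parity of a uniformly random subset of the filler delivered so far. The subsets are public, and are independent of one another and of the choices in 1). A repetition sends the same masked bit.
\end{enumerate}
\end{definition}
The estimator holds all delivered filler, so it can remove every mask at once. The values of the payload bits may be any causal functions of the data, the public indicators and the choices in 1).

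\section{Reduction of Coding to Scheduling}\label{sec:reduction}
\subsection{Bounds on the Information Revealed}
Fix a code. Let $I_*$, $H_*$ and $\E_*$ denote information, entropy and expectation for a fixed value of $\omega$ and of all the indicators. Put
\[
a_k\triangleq I_*(U;s_k|Y_{k-1}),\qquad b_k\triangleq I_*(U;s_k|Y_{k-1},Z_{k-1}).
\]
These quantities and $\E_*\ell_k$ depend only on $\omega$ and on the indicators before slot $k$. By the prefix condition, $a_k$ and $b_k$ are at most $H_*(s_k|Y_{k-1})\le\E_*\ell_k$. A feedback message carries no further information about $U$ once the estimator's observations are given. Hence
\begin{equation}\label{eq:chain}
I_*(U;Y_K)=\sum_{k\le K}\gamma_ka_k,\qquad I_*(U;Y_K,Z_K)=\sum_{k\le K}\tilde\gamma_kb_k .
\end{equation}

\begin{lemma}\label{lem:balance}
For every code with finite mean packet length and every distribution of the data,
\begin{equation}\label{eq:path}
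I_*(U;Z_K)\ge\sum_{k\le K}\big[\gamma_{e,k}b_k-\gamma_k(1-\gamma_{e,k})(\E_*\ell_k-a_k)\big].
\end{equation}
Consequently
\begin{equation}\label{eq:mean}
I(U;Z_K)\ge q\,I(U;Y_K,Z_K)+\delta_e I(U;Y_K)-\lambda\delta_e\sum_{k\le K}\E\ell_k .
\end{equation}
\end{lemma}
\begin{proof}
We have $I_*(U;Z_K)\ge I_*(U;Y_K,Z_K)-H_*(Y_K|Z_K)$. The only parts of $Y_K$ missing from $Z_K$ are the packets that the estimator alone received. Thus
\[
H_*(Y_K|Z_K)\le\sum_{k\le K}\gamma_k(1-\gamma_{e,k})H_*(s_k|Y_{k-1},Z_{k-1}).
\]
Moreover,
\[
H_*(s_k|Y_{k-1},Z_{k-1})\le b_k+H_*(s_k|U,Y_{k-1})\le b_k+\E_*\ell_k-a_k .
\]
Together with \eqref{eq:chain} and $\tilde\gamma_k-\gamma_k(1-\gamma_{e,k})=\gamma_{e,k}$, this gives \eqref{eq:path}. For \eqref{eq:mean}, take expectations and use $I(U;Y_K)=\lambda\sum\E a_k$ and $I(U;Y_K,Z_K)=\mu\sum\E b_k$.
\end{proof}

For a masked schedule, let $N_k$ count the distinct payload bits overheard up to slot $k$. Let $S_k$ count the filler bits up to slot $k$ that reached the estimator but not the eavesdropper.

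\begin{lemma}\label{lem:mask}
For a masked schedule, the following hold uniformly over the distribution of the data.\\
(i) $I(U;Z_K)\le\E\max_{k\le K}(N_k-S_k)^++O(\log K)$.\\
(ii) Suppose there is a number $\zeta$ such that $\Prob(|N_k-S_k-\zeta k|>\epsilon k)$ decays exponentially in $k$ for each $\epsilon>0$. Then the leakage rate is at most $\zeta^+$. If $\zeta<0$, the total leakage can be made arbitrarily small by first sending enough packets of pure filler.
\end{lemma}
\begin{proof}
Fix the indicators and $\omega$, and condition on the overheard filler, which is independent of $U$. The $N_K$ overheard masked bits are then a function of $U$ plus a binary matrix applied to the $S_K$ hidden filler bits. Their entropy is at most $N_K$, and their entropy given $U$ is the rank of this matrix. So $I_*(U;Z_K)$ is at most the dimension $d_K$ of its left null space.

Now average over the random subsets. Order the rows by the time of first transmission, and suppose that row $l$ was first sent in slot $k$. That row is uniform on $S_{k-1}$ coordinates and independent of the other rows. By rules 1) and 2), $l\le N_k+c$ and $S_{k-1}\ge S_k-c$. There are $2^{l-1}$ sets of rows whose last member is $l$, and each sums to zero with probability at most $2^{-S_{k-1}}$. The number of sets of rows that sum to zero is $2^{d_K}$, and each slot introduces a bounded number of rows. Jensen's inequality gives
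\begin{equation}\label{eq:hash}
I(U;Z_K)\le\E\log\Big(1+c\sum_{k\le K}2^{N_k-S_k}\Big),
\end{equation}
where slots without payload may be left out of the sum. This proves (i). Since $N_k\le ck$, the first claim of (ii) follows.

If $\zeta<0$, then $\sum_k\E\log(1+c2^{N_k-S_k})<\infty$. The right side of \eqref{eq:hash} is therefore finite for $K=\infty$. An initial run of filler multiplies the sum in \eqref{eq:hash} by $2^{-S}$, where $S$ is the number of hidden bits in the run. As the run lengthens, $S\to\infty$ in probability, and dominated convergence completes the proof.
\end{proof}

\subsection{Optimality of Masked Schedules}
In the rest of this section and in Section~\ref{sec:threshold}, codes are evaluated on independent uniform words. The lower bounds thus apply in particular to any code that must be secure for every distribution of the words. An observer \emph{knows} $u_t$ if its conditional distribution, given the observations, is a point mass. For given $\omega$ and indicators, a code \emph{guarantees} $u_t$ at time $k$ if $H_*(u_t|Y_k)=0$.

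A code may spread a word over many packets, combine words, and use the feedback in any way. The next result shows that none of this improves on scheduling.

\begin{theorem}\label{thm:reduction}
Take a code for independent uniform words whose lengths $\ell_k$ are bounded and are determined by $\omega$ and the earlier public indicators. For every integer $D\ge0$ there is a masked schedule with the following properties.\\
(i) For every pattern of losses, if the code guarantees $u_t$ at a time $k\le t+D$, then the schedule has delivered $u_t$ by time $k$.\\
(ii) Its $k$th packet has at most $\ell_k+D+1$ bits, and at most $\ell_k$ bits on average over the schedule's own public randomness.\\
(iii) For any distribution of the words, its leakage rate is at most that of the code on uniform words.
\end{theorem}
\begin{proof}
For the given code, write $u^{<t}=(u_1,\dots,u_{t-1})$ and define
\[
a_k(t)\triangleq I_*(u_t;s_k|Y_{k-1},u^{<t}),\quad
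h_k(t)\triangleq I_*(u_t;Y_k|u^{<t}),\quad
\tilde h_k(t)\triangleq I_*(u_t;Y_k,Z_k|u^{<t}).
\]
All three vanish for $t>k$. By the chain rule,
\[
\sum_ta_k(t)=a_k,\qquad h_k(t)=h_{k-1}(t)+\gamma_ka_k(t),\qquad\sum_t\tilde h_k(t)=I_*(U;Y_k,Z_k).
\]
Also $h_{l-1}(t)+a_l(t)=I_*(u_t;Y_{l-1},s_l|u^{<t})\le B$. If packet $l$ reached either party, then $(Y_k,Z_k)$ contains $(Y_{l-1},s_l)$ for every $k\ge l$. Therefore
\begin{equation}\label{eq:frontier}
h_{l-1}(t)+a_l(t)\le\tilde h_k(t)\qquad\text{whenever }l\le k\text{ and }\tilde\gamma_l=1 .
\end{equation}

Let $\theta_t,\theta'_k$ be public, independent and uniform on $(0,1)$. In slot $k$, for each $t\in[k-D,k]$, the schedule sends those bits $i\in\{1,\dots,B\}$ of $u_t$ that satisfy
\[
h_{k-1}(t)<i-\theta_t\le h_{k-1}(t)+a_k(t).
\]
It adds $\lfloor\ell_k-a_k+\theta'_k\rfloor$ filler bits. These choices use only $\omega$, the $\theta$'s and earlier public indicators.

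By induction, at a time $k\le t+D$ the estimator holds the first $\lfloor h_k(t)+\theta_t\rfloor$ bits of $u_t$. A guarantee means that $h_k(t)=B$, which proves (i). Each of the $D+2$ roundings in a packet is unbiased and errs by less than one bit, which proves (ii).

For (iii), let $\hat b_l$ be the number of payload bits in packet $l$ that nobody has received before. Any other payload bit in that packet is undelivered, so the eavesdropper already has it. Hence $N_k=\sum_{l\le k}\gamma_{e,l}\hat b_l$. The sum $\sum_{l\le k}\tilde\gamma_l\hat b_l$ counts the payload bits received by either party. By \eqref{eq:frontier} and \eqref{eq:chain},
\[
N_k\approx q\sum_{l\le k}\tilde\gamma_l\hat b_l
\le q\sum_{t\le k}\lfloor\tilde h_k(t)+\theta_t\rfloor
\approx q\sum_{l\le k}\tilde\gamma_lb_l
\approx\sum_{l\le k}\gamma_{e,l}b_l ,
\]
while
\[
S_k\approx\sum_{l\le k}\gamma_l(1-\gamma_{e,l})(\ell_l-a_l).
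\]
Here $\approx$ means that the two sides differ by a sum of at most $k$ bounded martingale differences. For the first and third occurrences, this holds because $\gamma_{e,l}-q\tilde\gamma_l$ has mean zero while $\hat b_l$ and $b_l$ are fixed before slot $l$. For the other two, condition on $\omega$ and the indicators, and use the independence of the roundings.

By Azuma's inequality and a union bound, the largest of these differences over $k\le K$ has mean $O(\sqrt{K\log K})$. Apply \eqref{eq:path} at each $k\le K$, and note that $0\le I_*(U;Z_k)\le I_*(U;Z_K)$. This gives
\[
\E\max_{k\le K}(N_k-S_k)^+\le I(U;Z_K)+O(\sqrt{K\log K}),
\]
where the information on the right is that of the original code. Lemma~\ref{lem:mask}(i) now yields (iii).
\end{proof}

\begin{remark}
The construction uses neither $\lambda$ nor $\lambda_e$. One schedule therefore matches the given code for all loss probabilities at once.
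\end{remark}

\section{Optimal Transmission Scheduling}\label{sec:threshold}
\subsection{Problem Formulation}
In \cite{LQDD}, a delivered packet hands the local estimate to the remote estimator without error. We keep this idealization and let the word $u_t$ represent $\xi_t$. Remark~\ref{rem:true} shows that the costs achieved below are approached by an actual quantizer.

Let $\alpha_k$ be $k$ minus the index of the newest word that the estimator knows at time $k$, where index 0 is known from the start. Its error covariance is $f^{\alpha_k}(\bar P)$, so the cost of a code is
\[
J\triangleq\limsup_{K\to\infty}\frac1K\sum_{k=1}^K\E g(\alpha_k).
\]
Let $J^*(R,L)$ be the infimum of $J$ over all codes with mean packet length at most $R$ and leakage rate at most $L$. Here packet lengths and delivery times may depend on the data.

\subsection{Two-Threshold Schedules}
For integers $T\ge0$ and $m\ge1$, the \emph{$(T,m)$ schedule} sends one masked word in slot $k$ if $\alpha_{k-1}\ge T$, and only filler otherwise. A \emph{round} is a run of transmissions that ends with a delivery. Each transmission has a \emph{class} $j\in\{0,\dots,m-1\}$. In class 0 the current word $u_k$ is sent. In class $j\geq1$ the previous word, which is $u_{k-j}$, is repeated.

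Every round starts in class 0, and after a loss the class changes as follows.
\begin{itemize}
\item \emph{Eavesdropper's receptions unknown:} $j$ becomes $j+1$ modulo $m$.
\item \emph{Eavesdropper's receptions known:} the same rule applies, except that class 0 is kept if the lost packet was of class 0 and was not overheard.
\end{itemize}
Define weights $\pi_j$ and prices $\phi_j$ by $\pi_0\triangleq1$, $\phi_0\triangleq1+\lambda_e/(\lambda\delta_e)$ and, for $j\ge1$,
\begin{equation}\label{eq:weights}
(\pi_j,\phi_j)\triangleq
\begin{cases}
\big(\delta^j,\ 1+\lambda_e\delta_e^{\,j}/(\lambda\delta_e)\big),&\text{unknown case},\\
\big(\lambda_e\delta^j,\ 1\big),&\text{known case}.
\end{cases}
\end{equation}
A word sent in class $j$ is overheard for the first time with probability $\lambda\delta_e(\phi_j-1)$. A filler bit becomes hidden key with probability $\lambda\delta_e$. Thus $\phi_j$ counts one payload bit together with the filler needed to protect it.

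Put $p_j\triangleq\pi_j/\sum_{l<m}\pi_l$. A round has on average $1/\lambda$ transmissions, of which $p_j/\lambda$ are in class $j$. It therefore ends in class $j$, leaving age $j$, with probability $p_j$. From then until the next delivery, the mean number of slots is $(T-j)^++1/\lambda$ and the mean cost is $\sum_{l=j}^{T-1}g(l)+G(\max(j,T))/\lambda$. By the renewal-reward theorem, the transmission frequency, the cost and the price per slot are
\begin{align}
\nu_{T,m}&=\Big(1+\lambda\sum_{j<m}p_j(T-j)^+\Big)^{-1},\nonumber\\
J_{T,m}&=\nu_{T,m}\sum_{j<m}p_j\Big(\lambda\sum_{l=j}^{T-1}g(l)+G(\max(j,T))\Big),\label{eq:triple}\\
\psi_{T,m}&=\nu_{T,m}\sum_{j<m}p_j\phi_j .\nonumber
\end{align}
Let $\mathcal M$ be the convex hull of the triples $(J_{T,m},\nu_{T,m},\psi_{T,m})$.

\subsection{Optimality among All Codes}
\begin{theorem}\label{thm:region}
Let the words be independent and uniform. In both the known and the unknown case, for all $R>0$ and $L\ge0$,
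\begin{equation}\label{eq:region}
J^*(R,L)=\inf\Big\{J:\ (J,\nu,\psi)\in\mathcal M,\ \ B\nu\le R,\ \ B\psi\le R+\frac{L}{\lambda\delta_e}\Big\}.
\end{equation}
The infimum is approached by mixtures of $(T,m)$ schedules, and these meet the leakage constraint for every distribution of the words. If $R\ge B$ is an integer, all their packets can have exactly $R$ bits. If $L=0$, their total leakage can be made arbitrarily small.
\end{theorem}

\begin{proof}
Since $\nu_{T,1}\le\psi_{T,1}\to0$ as $T\to\infty$, some point of $\mathcal M$ satisfies both constraints strictly. Mixing with that point shows that the infimum in \eqref{eq:region} is unchanged if the constraints are made strict. It also shows that relaxing them by $\epsilon$ has a vanishing effect as $\epsilon\to0$.

\emph{Achievability.} Take $(J,\nu,\psi)\in\mathcal M$ satisfying the constraints strictly. At the start of each round, publicly draw one of its constituents $(T,m)$, with probability proportional to its mixture weight times $\nu_{T,m}$. Use this $m$ during the round, and this $T$ in the wait that follows. The number of transmissions in a round is geometric whichever pair is drawn. Hence the averages of the resulting schedule are $(J,\nu,\psi)$.

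Use bounded i.i.d.\ public filler lengths with mean $R-B\nu$. If $R\ge B$ is an integer, fill each packet up to $R$ bits instead. In either case $N_k-S_k$ has bounded increments and regenerates at the start of each round. The cycle lengths have geometric tails. Chernoff's bound therefore gives the hypothesis of Lemma~\ref{lem:mask}(ii), with
\[
\zeta=\lambda\delta_eB(\psi-\nu)-\lambda\delta_e(R-B\nu)=\lambda\delta_e(B\psi-R)<L .
\]
An initial run of filler, followed at once by a round, does not change the long-run averages. Lemma~\ref{lem:mask}(ii) gives the claims about leakage.

\emph{Converse, step 1: the attempts made by a code.} Take any code that meets the constraints and has finite cost $J$. Let $t_k\le k$ be the index of the newest word known from $(Y_{k-1},s_k)$. Call slot $k$ an \emph{attempt} at $t_k$ if this word is newer than every word known from $Y_{k-1}$. A successful attempt gives $\alpha_k=k-t_k$. In every other slot $\alpha_k=\alpha_{k-1}+1$.

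In the unknown case, define the class of an attempt as the number of earlier attempts at the same word. In the known case, count only those from the first overheard one onwards, so that the class is 0 if none was overheard. An attempt of class $j$ has $k-t_k\ge j$. Whether slot $k$ is an attempt, and its class, are settled before $\gamma_k$ and $\gamma_{e,k}$ are drawn.

Let $n_j$ be the expected number of attempts of class $j$ in slots $1,\dots,K$. Each attempt of class $j+1$ follows its own lost attempt of class $j$. In the known case with $j=0$, that attempt was also overheard. Hence
\begin{equation}\label{eq:monotone}
n_j/\pi_j\ \text{ is nonincreasing in }j,\qquad n_j=0\ \text{ for }j\ge K .
\end{equation}

\emph{Step 2: the price of the attempts.} An observer who knows $N$ of the first $K$ words has conditional entropy at most $B(K-N)$ about them. Its information is therefore at least $B\,\E N$. Successful attempts deliver distinct words, so
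\[
I(U;Y_K)\ge\lambda B\sum_jn_j .
\]
The pair $(Y_K,Z_K)$ knows $u_{t_k}$ whenever $k\le K$ and $\tilde\gamma_k=1$. Count each such word at the first attempt on it that reaches either party. For an attempt of class $j$, the probability that no earlier attempt at its word was overheard is $\lambda\delta_e(\phi_j-1)/\lambda_e$. In the known case this is the definition of the classes. In the unknown case it holds because the attempts are independent of the eavesdropper's indicators. As $q\mu=\lambda_e$, we get
\[
q\,I(U;Y_K,Z_K)\ge\lambda\delta_eB\sum_jn_j(\phi_j-1).
\]
Combine these bounds with $I(U;Y_K)\le\lambda\sum\E\ell_k$ and with \eqref{eq:mean}:
\begin{equation}\label{eq:budget}
B\sum_jn_j\le\sum_{k\le K}\E\ell_k,\qquad
B\sum_jn_j\phi_j\le\sum_{k\le K}\E\ell_k+\frac{I(U;Z_K)}{\lambda\delta_e}.
\end{equation}

\emph{Step 3: comparison with the thresholds.} Fix $\beta_1,\beta_2\ge0$ and any
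\[
\vartheta<\inf_{T,m}\big(J_{T,m}+\beta_1\nu_{T,m}+\beta_2\psi_{T,m}\big).
\]
This infimum is at most $\sup_ig(i)=\lim_iG(i)$, as one sees by letting $T\to\infty$. So there is a least $T\ge0$ with $G(T+1)\ge\vartheta$. Define the nondecreasing function
\[
W(i)\triangleq\frac{G(i)-\vartheta}{\lambda}-\sum_{l>i}(\vartheta-G(l))^+ .
\]
We have $G(i)=\lambda g(i)+\delta G(i+1)$ and $\lambda W(i)^+=(G(i)-\vartheta)^+$. It follows that
\begin{equation}\label{eq:bellman}
W(i)=g(i)-\vartheta+\min\{W(i+1),\,\delta W(i+1)\}.
\end{equation}
For $i<T$ the first term attains the minimum. Hence
\[
W(j)=\sum_{l=j}^{T-1}(g(l)-\vartheta)+\frac{G(\max(j,T))-\vartheta}{\lambda}.
\]
Put $E_j\triangleq\beta_1+\beta_2\phi_j+\lambda W(j)$. By \eqref{eq:triple}, for every $m\geq1$,
\[
\frac{\sum_{j<m}\pi_jE_j}{\sum_{j<m}\pi_j}
=\frac{J_{T,m}+\beta_1\nu_{T,m}+\beta_2\psi_{T,m}-\vartheta}{\nu_{T,m}}>0 .
\]
We now sum by parts, as in the index argument for bandit problems \cite{Gittins}. By \eqref{eq:monotone},
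\begin{equation}\label{eq:abel}
\sum_jn_jE_j=\sum_{m\ge1}\Big(\frac{n_{m-1}}{\pi_{m-1}}-\frac{n_m}{\pi_m}\Big)\sum_{j<m}\pi_jE_j\ge0 .
\end{equation}

Consider $g(\alpha_{k-1})-\vartheta+W(\alpha_k)-W(\alpha_{k-1})$, averaged over $\gamma_k$. By \eqref{eq:bellman}, it is nonnegative if slot $k$ is not an attempt. For an attempt of class $j$ it is at least $\lambda W(k-t_k)\ge\lambda W(j)$. Summing over $k$ and using \eqref{eq:abel},
\begin{equation}\label{eq:drift}
\sum_{k=0}^{K-1}\E g(\alpha_k)+\sum_jn_j(\beta_1+\beta_2\phi_j)\ge K\vartheta+W(0)-\E W(\alpha_K).
\end{equation}
Since $g(i+l)\le\|A^l\|^2g(i)+g(l)$, condition \eqref{eq:stab} gives $W(i)\le c(1+g(i))$. As $J<\infty$, $\E W(\alpha_K)$ is bounded above along a subsequence. Divide \eqref{eq:drift} by $K$ and use \eqref{eq:budget} to obtain
\[
J+\beta_1\frac RB+\beta_2\frac{R+L/(\lambda\delta_e)}{B}\ge\vartheta .
\]

Suppose the point $\big(J,R/B,(R+L/(\lambda\delta_e))/B\big)$ were outside the closure of $\mathcal M+\mathbb R_+^3$. A linear functional with nonnegative coefficients would then separate it strictly from that set. Costs are nonnegative, so the first coefficient can be increased slightly and then normalized to one. This contradicts the last display for a suitable $\vartheta$. The point thus lies in the closure, and the first paragraph of the proof gives \eqref{eq:region}.
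\end{proof}

\begin{remark}
The $(0,1)$ schedule has cost $J_{\min}$, so secrecy costs no performance once $R>B\phi_0$. At the other extreme, $\psi_{T,1}<1$ for large $T$. Packets no longer than one word then give bounded cost and arbitrarily small total leakage, for every $\lambda_e<1$. The slots that a threshold policy of \cite{LQDD} leaves empty supply the key.
\end{remark}

\begin{remark}
The threshold $m$ trades freshness against exposure: a repeated word is older, but the eavesdropper may already hold it. As $m\to\infty$, $\sum_jp_j\phi_j\to1+q/\delta_e$ in both cases. This is the overhead implied by the secret-message capacity $\lambda\delta_e/(q+\delta_e)$ per transmitted bit found in \cite{Czap}.
\end{remark}

\section{Arbitrary Encoding of the Measurements}\label{sec:mse}
We now drop the word model. The data are the measurements, $u_k=y_k$. A code may be lossy and may exploit the dynamics. The estimate $\hat x_k$ is any function of $Y_k$, and its performance is the true mean squared error
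\[
\limsup_{K\to\infty}\frac1K\sum_{k=1}^K\E\|x_k-\hat x_k\|^2 .
\]

The local estimate stays in the reachable subspace of $(A,\Gamma)$. Let $n$ be the dimension of this subspace, and let $\kappa_1,\kappa_2,\dots$ be the controllability indices on it. Thus $\sum_i\kappa_i=n$ and
\[
r(j)\triangleq\operatorname{rank}\,[\Gamma,\ A\Gamma,\ \dots,\ A^{j-1}\Gamma]=\sum_i\min(j,\kappa_i).
\]
In the controller canonical form \cite{Luenberger}, the state of \eqref{eq:xi} consists of shift registers of lengths $\kappa_i$. That is, in a suitable basis the coordinates of $\xi_k$ are
\begin{equation}\label{eq:register}
\big(z^i_t:\ k-\kappa_i<t\le k\big)
\end{equation}
for certain scalar processes $z^i$. We write $|\cdot|$ for the maximum norm in this basis.

\subsection{Quantization}
Fix $\bar a>\max(1,\rho(A))$ with $\delta\bar a^2<1$. The following quantizer, and the functional used to analyze it, are simplified from Nair and Evans \cite{NairEvans}; see also \cite{Minero}.

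\begin{lemma}\label{lem:quant}
Fix $\eta\in(0,1]$, times $0=t_0<t_1<\cdots$ and numbers $M_j\ge2$. Then $\xi_{t_1},\xi_{t_2},\dots$ can be described sequentially by words of data-independent lengths at most $n(1+\eta)\log M_j+n+2$. The errors $e_j$ satisfy $|e_j|^2\le V_j$, where $V_0=1$ and
\begin{equation}\label{eq:V}
V_j\le c\,\bar a^{2(t_j-t_{j-1})}M_j^{-2}\,(V_{j-1}+\chi_j).
\end{equation}
The constant $c$, and a bound on each moment of $\chi_j\geq0$, depend only on the system, $\bar a$ and $\eta$. The $j$th word and $V_j$ do not depend on later times or on later values of $M$.
\end{lemma}
\begin{proof}
The construction is given in Appendix~\ref{app:quant}.
\end{proof}

\begin{remark}\label{rem:true}
Use this quantizer, with constant $M$, in any of the mixtures of Theorem~\ref{thm:region}. Each new word is formed relative to the last delivered one. The gap $t_j-t_{j-1}$ between delivered words is at most a constant plus the length of a round, which is geometric and independent of $V_{j-1}$. For large $M$, \eqref{eq:V} then gives $\limsup_j\E V_j=O(M^{-2})$. The true squared error at time $k$ has mean $\E g(\alpha_k)+\E\|A^{\alpha_k}e\|^2$, where $e$ is the error of the last delivered word. Its time average is therefore $J+O(M^{-2})$, which tends to $J$ as $B\to\infty$. Lemma~\ref{lem:mask} applies with the measurements as data, so the leakage guarantees of Theorem~\ref{thm:region} hold for them too.
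\end{remark}

\subsection{The Optimal Exponent}
Let $\mathcal E(R)$ be the infimum of the mean squared error over all codes with $R$-bit packets whose leakage rate about the measurements is zero. Define
\begin{equation}\label{eq:ns}
n_s\triangleq\sum_i\sum_{j=0}^{\kappa_i-1}\delta^j\Big(1+\frac{\lambda_e\delta_e^{\,j}}{\lambda\delta_e}\Big),\qquad n_*\triangleq\max(n,n_s).
\end{equation}

\begin{theorem}\label{thm:exponent}
Under \eqref{eq:stab}, in both the known and the unknown case,
\[
\lim_{R\to\infty}-\frac1R\log\big(\mathcal E(R)-J_{\min}\big)=\frac2{n_*}.
\]
The exponent is attained by masked schedules with arbitrarily small total leakage. Without a secrecy constraint, the exponent is $2/n$.
\end{theorem}
\begin{proof}
We prove the converse here and achievability in Appendix~\ref{app:exponent}.

Let $k-\tau_k$ be the last slot before $k$ that reached the estimator, and $k-\tilde\tau_k$ the last that reached either party. Each is 0 if there is no such slot. As $k\to\infty$,
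\[
\E r(\tau_k)\to\bar r\triangleq\sum_i\sum_{j<\kappa_i}\delta^j,\qquad
\E r(\tilde\tau_k)\to\tilde r\triangleq\sum_i\sum_{j<\kappa_i}(\delta\delta_e)^j,
\]
and so
\begin{equation}\label{eq:nsid}
\lambda_e\tilde r+\lambda\delta_e\bar r=\lambda\delta_en_s .
\end{equation}

Take a code with mean squared error at most $J_{\min}+\Delta$, where $\Delta>0$. For fixed $\omega$ and indicators, let $\Pi_k$ be the minimum mean squared error of $\xi_k$ given $(Y_{k-1},s_k)$. It does not depend on $\gamma_k$. If the estimator last received a packet $i\ge1$ slots ago, its error is at least $g(i)$. If $\gamma_k=1$, its error is at least $g(0)+\Pi_k$. Averaging gives
\begin{equation}\label{eq:Pi}
\limsup_{K\to\infty}\frac1K\sum_{k\le K}\E\Pi_k\le\frac\Delta\lambda .
\end{equation}

Write $\tau=\tau_k$ and $y^-=(y_1,\dots,y_{k-\tau})$. The view $Y_{k-1}$ depends on the data only through $y^-$. Therefore
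\[
a_k\ge I_*(U;s_k|Y_{k-1},y^-)=I_*(U;Y_{k-1},s_k|y^-).
\]
Given $y^-$, the vector $\xi_k$ is Gaussian with covariance $\sum_{l<\tau}A^l\Gamma\Gamma^T(A^l)^T$, which has rank $r(\tau)$. These matrices increase with $\tau$ and have the same range for $\tau\ge n$. Their nonzero eigenvalues are thus at least some $c_0>0$. The Gaussian rate distortion bound \cite{CoverThomas} and $\log x\le x\log e$ give
\begin{equation}\label{eq:rd}
a_k\ge\frac{r(\tau_k)}2\log\frac{c_0}{\Pi_k}\ge\frac{r(\tau_k)}2\log\frac1\Delta-c\Big(1+\frac{\Pi_k}\Delta\Big).
\end{equation}
The pair $(Y_{k-1},Z_{k-1})$ depends only on the data up to time $k-\tilde\tau_k$. Together with $s_k$, it also estimates $\xi_k$ to within $\Pi_k$. So \eqref{eq:rd} holds with $b_k$ and $\tilde\tau_k$ in place of $a_k$ and $\tau_k$.

Insert both bounds into the expectation of \eqref{eq:path}, and use \eqref{eq:nsid} and \eqref{eq:Pi}. A zero leakage rate implies
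\[
R\ge\frac{n_s}2\log\frac1\Delta-c .
\]
Next, $a_k\le R$ for any code, secure or not. The event $\{\tau_k\ge n\}$ has probability $\delta^{n-1}$ for $k\ge n$, and $r(\tau_k)=n$ on it. Averaging \eqref{eq:rd} over this event gives
\[
R\ge\frac n2\log\frac1\Delta-c .
\]
The constants do not depend on $R$, $\Delta$ or the code. Hence $\Delta\ge c\,2^{-2R/n_*}$ with secrecy, and $\Delta\ge c\,2^{-2R/n}$ without it.
\end{proof}

\begin{remark}
Secrecy leaves the exponent unchanged exactly when $n_s\le n$. Packets must be long enough to carry all $n$ coordinates after a burst of losses, but in a typical slot only a few coordinates are new. The remaining room can carry filler. For a scalar measurement there is a single index and $n_s<(1+q/\delta_e)/\lambda$, so the exponent is unchanged whenever $n\ge(1+q/\delta_e)/\lambda$. If instead all $\kappa_i=1$, secrecy multiplies the exponent by $1-q$.
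\end{remark}

\section{Numerical Studies}\label{sec:num}
We evaluate the formulas for the example of \cite{LQDD}:
\[
A=\begin{bmatrix}1.2&0.2\\0.3&0.8\end{bmatrix},\quad C=\begin{bmatrix}1&1\end{bmatrix},\quad Q=I,\quad R_v=1,\quad\lambda=\lambda_e=0.6 .
\]
Table~\ref{tab} lists values of \eqref{eq:triple}. A schedule has arbitrarily small total leakage when $R/B>\psi$.

\begin{table}[ht]
\caption{Cost and price of some $(T,m)$ schedules.}\label{tab}
\centering
\begin{tabular}{|c||c|c||c|c||c|c|}\hline
&\multicolumn{2}{c||}{$m=1$}&\multicolumn{2}{c||}{$m=2$, unknown}&\multicolumn{2}{c|}{$m=2$, known}\\\hline
$T$&$J$&$\psi$&$J$&$\psi$&$J$&$\psi$\\\hline\hline
0&4.49&3.50&5.37&3.07&5.09&3.02\\\hline
1&5.65&2.19&6.04&2.15&5.90&2.03\\\hline
2&7.64&1.59&8.08&1.51&7.93&1.45\\\hline
3&10.8&1.25&11.3&1.17&11.1&1.12\\\hline
4&15.6&1.03&16.3&0.95&16.1&0.92\\\hline
\end{tabular}
\end{table}

Packets slightly longer than $3.5$ words give secrecy at the cost $J_{\min}=4.49$. With packets of one word, the $(4,2)$ schedule in the unknown case gives secrecy at cost $16.3$. Repetition helps when packets are short. At $\psi=1.17$ the $(3,2)$ schedule costs $11.3$, whereas mixing $(3,1)$ and $(4,1)$ costs $12.6$.

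This system has $n=2$ and the single index $\kappa_1=2$, so $n_*=4.3$. Asymptotically, each further bit of accuracy costs $2$ bits per packet without secrecy and $4.3$ bits with it. Masking a fresh description of the whole estimate in every slot would cost $n\phi_0=7$ bits.

\section{Conclusion}\label{sec:conclusion}
Over i.i.d.\ packet dropping links with public acknowledgements, masked schedules are optimal secrecy codes in the three senses of Theorems~\ref{thm:reduction}, \ref{thm:region} and~\ref{thm:exponent}. For losslessly carried estimates, two thresholds give the whole tradeoff between error covariance, mean packet length and leakage. For arbitrary encodings that keep the measurements secret, the controllability indices and loss probabilities give the optimal exponent. The exact mean squared error of lossy codes at a fixed packet length remains open, as does the tradeoff for links with memory. Our masks also use all past filler, and we have not tried to reduce the storage that this requires.

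\appendices
\section{Proof of Lemma~\ref{lem:quant}}\label{app:quant}
Both ends keep an estimate $\hat\xi_j$ of $\xi_{t_j}$ and a scale $\sigma_j$, starting from $\hat\xi_0=0$ and $\sigma_0=1$. Let $e_j\triangleq\xi_{t_j}-\hat\xi_j$ and $p\triangleq2+2/\eta$, and put
\[
V_j\triangleq\sigma_j^2+|e_j|^p/\sigma_j^{p-2}\ \ge|e_j|^2 .
\]
With $N=t_j-t_{j-1}$ and $M=M_j$, define
\[
e'\triangleq\xi_{t_j}-A^N\hat\xi_{j-1}=A^Ne_{j-1}+w',\qquad \sigma'\triangleq\bar a^N(\sigma_{j-1}+1).
\]
The vector $w'/\bar a^N$ is Gaussian with covariance bounded in $N$, and $\|A^N\|\le c\bar a^N$. Setting $\chi_j\triangleq1+|w'/\bar a^N|^p$, we obtain
\[
V'\triangleq\sigma'^2+|e'|^p/\sigma'^{\,p-2}\le c\,\bar a^{2N}(V_{j-1}+\chi_j).
\]

If $|e'|\le M^\eta\sigma'$, divide $[-M^\eta\sigma',M^\eta\sigma']$ into $\lceil M^{1+\eta}\rceil$ equal intervals in each coordinate, and send the cell that contains $e'$. Add its centre to $A^N\hat\xi_{j-1}$, and set $\sigma_j=\sigma'/M$. Then $|e_j|\le\sigma_j$, so $V_j\le2\sigma_j^2\le2V'/M^2$.

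Otherwise send an overflow symbol, and set $\hat\xi_j=A^N\hat\xi_{j-1}$ and $\sigma_j=M^\eta\sigma'$. Now $\sigma_j<|e_j|$ and $\eta(p-2)=2$, so $V_j\le2|e'|^p/\sigma_j^{p-2}\le2V'/M^2$.

Both cases give \eqref{eq:V}. There are $\lceil M^{1+\eta}\rceil^n+1$ symbols, which gives the stated length.

\section{Achievability in Theorem~\ref{thm:exponent}}\label{app:exponent}
Fix $\eta\in(0,1]$ and an integer $N_0$ with $\delta^{N_0}\le\eta$. Let $d$ be a large integer. Call a slot \emph{exceptional} if the estimator lost the preceding $N_0$ packets, and \emph{normal} otherwise. The slots of the initial run of filler are counted as losses for this purpose. We use the quantizer of Lemma~\ref{lem:quant}, with $t_j$ the reception times after that run.

The payload in slot $k$ is as follows.
\begin{itemize}
\item In an exceptional slot it is a new quantizer word for $\xi_k$, with $M=2^d$.
\item In a normal slot it is a new quantizer word with $M=2^{\eta d}$. In addition, it contains the first $d$ binary digits of the fractional part of each $z^i_t$ in \eqref{eq:register} whose digits have not yet been delivered.
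\end{itemize}
Repeated digits keep their masks, and each packet is filled up to $R$ bits. The schedule does not use the eavesdropper's indicators.

\emph{Length and leakage.} In this paragraph the constants do not depend on $\eta$ or $d$. The payload never exceeds $nd+c(\eta d+1)$ bits. Except with probability at most $n\eta$, none of the slots $k-n+1,\dots,k$ is exceptional. In that event, packet $k$ contains $r(\tau_k)$ blocks of $d$ digits, of which $r(\tilde\tau_k)$ have reached nobody before.

After a bounded number of slots, the increment of $N_k-S_k$ is a fixed bounded function of the last $N_0+n$ pairs of indicators. Hoeffding's inequality, applied to residue classes of $k$, gives the hypothesis of Lemma~\ref{lem:mask}(ii). By \eqref{eq:nsid},
\[
\zeta\le\lambda_e\tilde rd-\lambda\delta_e(R-\bar rd)+c(\eta d+1)=\lambda\delta_e(n_sd-R)+c(\eta d+1).
\]
Take $d=\lfloor R/(n_*+c_1\eta)\rfloor$ with a sufficiently large constant $c_1$. For large $R$ the payload fits and $\zeta<0$, so the total leakage can be made arbitrarily small. Without a secrecy constraint, $n_*$ may be replaced by $n$.

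\emph{Error.} From here on, constants may depend on $\eta$ but not on $d$. Write \eqref{eq:V} as $V_j\le X_j(V_{j-1}+\chi_j)$. For $j\ge2$, the gap $t_j-t_{j-1}$ is geometric and independent of $V_{j-1}$, and it determines $X_j$. Since $\delta\bar a^2<1$, we have $\E X_j\le1/2$ for large $d$. As $\E V_1<\infty$, it follows that $\limsup_j\E V_j\le c$. It also follows that
\begin{equation}\label{eq:exc}
\limsup_j\E[V_j;\ t_j\text{ exceptional}]\le c\,4^{-d}.
\end{equation}

Put $v=1/32$. Then
\[
(V_j-v)^+\le X_j(V_{j-1}-v)^++\big(X_j(v+\chi_j)-v\big)^+ .
\]
Exceptional slots contribute at most $c4^{-d}$ to the mean of the last term. In a normal slot $X_j\le c4^{-\eta d}$. We have $(x-v)^+\le v(x/v)^{1/\eta}$ for $x\ge0$, and $\chi_j$ has bounded moments. So normal slots also contribute at most $c4^{-d}$. Therefore
\begin{equation}\label{eq:tail}
\limsup_j\E(V_j-v)^+\le c\,4^{-d}.
\end{equation}

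After an exceptional reception, the estimator uses $\hat\xi_j$, whose squared error is at most $V_j$. After a normal reception, it holds $d$ fractional digits of every coordinate in \eqref{eq:register}. For each coordinate it takes, among the multiples of $2^{-d}$ with these digits, the one nearest to that coordinate of $\hat\xi_j$. If $|e_j|\le1/4$ and $d\ge3$, the resulting error is at most $2^{-d}$. If $|e_j|>1/4$, it is at most $|e_j|+1/2\le3|e_j|$, and also $V_j>2v$. In both cases the squared error is at most $4^{-d}+18(V_j-v)^+$.

By \eqref{eq:exc} and \eqref{eq:tail}, the mean squared error in $\xi_{t_j}$ is at most $c4^{-d}$ for all large $j$. Between receptions the estimator propagates its estimate with $A$. The error $x_k-A^{k-t_j}\xi_{t_j}$ is orthogonal to the propagated quantization error, and it contributes $J_{\min}$ to the average. The next gap is independent of the quantization error, and $\sum_l\delta^l\|A^l\|^2<\infty$. The mean squared error is therefore at most $J_{\min}+c4^{-d}$. Letting $R\to\infty$ and then $\eta\to0$ completes the proof.

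\begin{thebibliography}{99}
\bibitem{Wyner} A.~D. Wyner, ``The wire-tap channel,'' \emph{Bell Syst. Tech. J.}, vol.~54, no.~8, 1975.
\bibitem{Maurer} U.~M. Maurer, ``Secret key agreement by public discussion from common information,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, no.~3, 1993.
\bibitem{Czap} L.~Czap, V.~M. Prabhakaran, C.~Fragouli, and S.~Diggavi, ``Secret communication over broadcast erasure channels with state-feedback,'' arXiv:1408.1800, 2014.
\bibitem{LQDD} A.~S. Leong, D.~E. Quevedo, D.~Dolz, and S.~Dey, ``Remote state estimation over packet dropping links in the presence of an eavesdropper,'' arXiv:1702.02785, 2017.
\bibitem{LQDD2} A.~S. Leong, D.~E. Quevedo, D.~Dolz, and S.~Dey, ``Information bounds for state estimation in the presence of an eavesdropper,'' \emph{IEEE Control Syst. Lett.}, vol.~3, no.~3, pp.~547--552, 2019.
\bibitem{TGP1} A.~Tsiamis, K.~Gatsis, and G.~J. Pappas, ``State estimation with secrecy against eavesdroppers,'' arXiv:1612.04942, 2016.
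\bibitem{TGP2} A.~Tsiamis, K.~Gatsis, and G.~J. Pappas, ``State-secrecy codes for networked linear systems,'' arXiv:1709.04530, 2017.
\bibitem{TGP3} A.~Tsiamis, K.~Gatsis, and G.~J. Pappas, ``An information matrix approach for state secrecy,'' arXiv:1809.07312, 2018.
\bibitem{Wiese} M.~Wiese, T.~J. Oechtering, K.~H. Johansson, P.~Papadimitratos, H.~Sandberg, and M.~Skoglund, ``Secure estimation and zero-error secrecy capacity,'' arXiv:1612.05552, 2016.
\bibitem{Kennedy} J.~M. Kennedy, J.~J. Ford, D.~E. Quevedo, and F.~Dressler, ``Innovation-based remote state estimation secrecy with no acknowledgments,'' arXiv:2212.08234, 2022.
\bibitem{Chen} H.~Chen, Q.~Wang, P.~Mohapatra, and N.~Pappas, ``Secure status updates under eavesdropping: Age of information-based physical layer security metrics,'' arXiv:2002.07340, 2020.
\bibitem{Arafa} A.~Arafa and K.~Banawan, ``Private status updating with erasures: A case for retransmission without resampling,'' arXiv:2302.12233, 2023.
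\bibitem{Minero} P.~Minero, M.~Franceschetti, S.~Dey, and G.~N. Nair, ``Data rate theorem for stabilization over time-varying feedback channels,'' \emph{IEEE Trans. Autom. Control}, vol.~54, no.~2, 2009.
\bibitem{Khina} A.~Khina, V.~Kostina, A.~Khisti, and B.~Hassibi, ``Tracking and control of Gauss--Markov processes over packet-drop channels with acknowledgments,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~6, no.~2, 2019.
\bibitem{Gittins} J.~C. Gittins, ``Bandit processes and dynamic allocation indices,'' \emph{J. Roy. Statist. Soc. B}, vol.~41, no.~2, 1979.
\bibitem{Luenberger} D.~G. Luenberger, ``Canonical forms for linear multivariable systems,'' \emph{IEEE Trans. Autom. Control}, vol.~12, no.~3, 1967.
\bibitem{NairEvans} G.~N. Nair and R.~J. Evans, ``Stabilizability of stochastic linear systems with finite feedback data rates,'' \emph{SIAM J. Control Optim.}, vol.~43, no.~2, 2004.
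\bibitem{CoverThomas} T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed. Wiley, 2006.
\end{thebibliography}
\end{document}
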